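\documentclass[conference]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\Exp}{\mathbf{E}}
\newcommand{\Pro}{\mathbf{P}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\algname}{DP-SUM-CUSUM}
\newcommand{\Dm}{\Delta_{\max}}
\newcommand{\It}{I_{\mathrm{tot}}}
\newcommand{\T}{\mathcal{T}}

\begin{document}
\title{A Short Proof of the Privacy--Efficiency Tradeoff\\ for Change Detection in Multiple Data Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \algname{} procedure of Zhang, Xie and Zhang detects a change in an unknown subset of data streams by comparing a noisy sum of CUSUM statistics with a noisy threshold. Their main result is a privacy--efficiency tradeoff, made up of a privacy guarantee, a lower bound on the average run length, and an upper bound $b/\It+O(\sqrt b)$ on the worst-case detection delay, where $b$ is the threshold and $\It$ is the information in the affected streams. We give a short, self-contained proof of all three statements. The main simplification concerns the delay. We count the time that the noiseless statistic spends below the threshold, and bound it by a telescoping sum using only the inequalities of Markov and Jensen. This argument also removes the $\sqrt b$ term and gives an explicit constant that does not involve the number of streams. The run-length bound follows without a case analysis and improves by a factor of four.
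\end{abstract}

\section{Introduction}

A sequential change detector should react soon after the law of its observations changes, and should rarely raise an alarm before then \cite{page,lorden71}. When the observations are personal records, the alarm time can itself reveal something about them. Differential privacy (DP) \cite{dmns} limits this leakage.

This work concerns \algname{}, introduced by Zhang, Xie and Zhang \cite{zxz} for $K$ independent streams. They establish its privacy--efficiency tradeoff in three theorems. The first says that the procedure is $\varepsilon$-DP. The second says that its average run length (ARL) to false alarm is at least exponential in the threshold $b$, up to a polynomial factor. The third, which has the longest proof, bounds the worst-case average detection delay (WADD):
\begin{equation}\label{eq:old}
\mathrm{WADD}\le \frac{b}{\It}+\frac{4\Dm}{\varepsilon \It^{3/2}}\sqrt b+C(\varepsilon,\Dm,\It).
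\end{equation}
Here $\Dm$ is the sensitivity of the log-likelihood ratios and $\It$ is the total information in the affected streams.

The proof of \eqref{eq:old} in \cite{zxz} reduces to a change at time zero, shows that an auxiliary stopping time has finite mean, and applies Wald's identity. This leaves the expectation of the noise just before the alarm. That expectation is split into two series, which are estimated by the Cauchy--Schwarz inequality and a tuned Chernoff--Hoeffding bound.

We avoid all of these steps by never evaluating anything at a stopping time. Whenever the noiseless statistic is above the noisy threshold, the procedure stops with probability at least $1/2$, so such times add at most $2$ to the mean delay. The expected number of remaining times is bounded by a telescoping sum. The result is
\[
\mathrm{WADD}\le \frac{b+\Dm/\varepsilon+\Dm+2}{\It}+2,
\]
which implies \eqref{eq:old}. We also shorten the ARL proof and write out the privacy proof, so that no lemma of \cite{zxz} or of its predecessor \cite{xz} is needed.

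Section~\ref{sec:setup} fixes the model and notation. Section~\ref{sec:main} states and proves the three theorems. Section~\ref{sec:num} evaluates the delay bound in an example, and Section~\ref{sec:concl} concludes.

\subsection{Related Work}

Summing local CUSUM statistics is due to Mei \cite{mei}. The closest works are \cite{zxz} and the single-stream paper of Xie and Zhang \cite{xz}, from which \cite{zxz} imports parts of each of its three proofs. We know of no other proof of \eqref{eq:old}. For private sequential tests, Zhang, Mei and Cummings \cite{zmc} already replace Wald's identity by a sum of tail probabilities. Their bounds, like those of \cite{mbk}, rest on concentration estimates and do not give the exact leading term with a bounded remainder.

Bounds of the form ``level over drift, plus a constant'' are classical for random walks \cite{lorden70,stone,daley}. We do not invoke them. Our inequality \eqref{eq:occ} is a version for likelihood ratios, proved directly by the standard device of telescoping a drift inequality \cite[Ch.~14]{mt}.

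Our privacy proof is not new. It is the sparse vector argument \cite{dr} in its form for monotone queries \cite[Sec.~4.3]{lsl}, and a shift argument of this kind is used in \cite{xz}. Our ARL proof keeps the union and Chernoff bounds of \cite{lzm,xz,zxz}. What changes is the Chernoff parameter, which no longer depends on the threshold noise. This removes the two cases and the integrals over that noise in \cite{zxz}.

\section{Problem Setup and Preliminaries}
\label{sec:setup}

We use the model of \cite{zxz}. The observations $X_t^k$, for $t\ge1$ and $1\le k\le K$, are independent. Stream $k$ has known density $f_{0,k}$ up to an unknown time $\tau\ge0$. After $\tau$, the streams in an unknown set $A=\{k_1,\dots,k_m\}$ switch to known densities $f_{1,k}$, and the others stay as they were. We write $\Pro^A_\tau,\Exp^A_\tau$ for this model and $\Pro_\infty,\Exp_\infty$ for the model with no change. Both include the randomness of the procedure. The data up to time $n$ are denoted by $\mathbf X_{(1:n)}$.

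\begin{definition}[Sequential $\varepsilon$-DP \cite{zxz}]\label{def:dp}
Call $\mathbf X_{(1:n)}$ and $\tilde{\mathbf X}_{(1:n)}$ neighbors if they differ in one observation of one stream. A randomized stopping time $\T$ is $\varepsilon$-DP if, for all $n\ge1$ and all neighbors,
\[
\Pro_\T(\T=n\mid \mathbf X_{(1:n)})\le e^\varepsilon\,\Pro_\T(\T=n\mid \tilde{\mathbf X}_{(1:n)}),
\]
where $\Pro_\T$ refers to the randomness of the procedure alone.
\end{definition}

The ARL of $\T$ is $\Exp_\infty[\T]$. Its delay is measured by Lorden's criterion \cite{lorden71},
\[
\mathrm{WADD}^A(\T)=\sup_{\tau\ge0}\operatorname{ess\,sup}\Exp^A_\tau\big[(\T-\tau)^+\mid \mathbf X_{(1:\tau)}\big].
\]

Let $\ell_k=\log(f_{1,k}/f_{0,k})$ be the log-likelihood ratio (LLR) of stream $k$, and put
\[
\Dm=\max_k\sup_{x,y}|\ell_k(x)-\ell_k(y)|,\quad
\It=\sum_{k\in A}\int \ell_kf_{1,k}.
\]
As in \cite{zxz}, we assume $\Dm<\infty$ and $\It>0$. Both densities of a stream integrate to one, so $\inf\ell_k\le0\le\sup\ell_k$ and
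\begin{equation}\label{eq:facts}
|\ell_k|\le\Dm,\qquad \int e^{\ell_k}f_{0,k}=\int e^{-\ell_k}f_{1,k}=1.
\end{equation}
The CUSUM statistic \cite{page} of stream $k$ is given by $S_0^k=0$ and $S_t^k=(S_{t-1}^k+\ell_k(X_t^k))^+$. Unrolling the recursion gives
\begin{equation}\label{eq:max}
S_t^k=\max_{0\le j\le t}\ \sum_{i=t-j+1}^{t}\ell_k(X_i^k).
\end{equation}

Besides the inequalities of Markov and Jensen, we use only Ville's inequality \cite{ville}: a nonnegative supermartingale started at $1$ ever reaches the level $e^x$ with probability at most $e^{-x}$.

\section{Proposed Analysis of \algname}
\label{sec:main}

Let $W,Z_1,Z_2,\dots$ be centered Laplace variables of scale $2\Dm/\varepsilon$, independent of each other and of the data. The \algname{} procedure \cite[Eq.~(5)]{zxz} computes $U_t=\sum_{k=1}^KS_t^k$ and stops at
\begin{equation}\label{eq:rule}
\T=\T(b)=\inf\{t\ge1: U_t+Z_t\ge b+W\}.
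\end{equation}
Our theorems are numbered as in \cite{zxz}, and each implies its counterpart there. We begin with privacy.

\begin{theorem}[Sequential $\varepsilon$-DP]\label{thm:dp}
The stopping time $\T(b)$ is $\varepsilon$-DP.
\end{theorem}

\begin{proof}
Passing to a neighbor changes one LLR value by some $d$ with $|d|\le\Dm$. The map $s\mapsto s^+$ is nondecreasing and $1$-Lipschitz, so by induction $\tilde U_t-U_t$ lies between $0$ and $d$ for every $t$. In particular,
\[
d^+-\Dm\le\tilde U_t-U_t\le d^+ .
\]
Take noise values for which $\T=n$ on $\mathbf X_{(1:n)}$. Add $d^+$ to $W$ and $\Dm$ to $Z_n$, and run the procedure on $\tilde{\mathbf X}_{(1:n)}$. The upper inequality shows that there is no alarm before $n$, and the lower one shows that there is an alarm at $n$. This translation does not depend on the noise, and it changes the density of $(W,Z_1,\dots,Z_n)$ by a factor of at most $e^{\varepsilon/2}e^{\varepsilon/2}$. Integrating gives the claim.
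\end{proof}

We turn to false alarms. In \cite{zxz} the following bound is stated for $b>K+1$, with $1/16$ in place of $1/4$.

\begin{theorem}[ARL of \algname]\label{thm:arl}
Let $h=\min\{\varepsilon/(2\Dm),1\}$. For every $b>0$,
\begin{equation}\label{eq:arl}
\Exp_\infty[\T(b)]\ge\frac14\,e^{hb-(K+1)}\Big(\frac{K+1}{b+K+1}\Big)^{K+1}.
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:facts}, the exponentials of the sums in \eqref{eq:max} form a $\Pro_\infty$-martingale in $j$. Ville's inequality gives $\Pro_\infty(S_t^k\ge x)\le e^{-x}$. By the choice of $h$, each of the $K+1$ independent variables $hS_t^1,\dots,hS_t^K,hZ_t$ is therefore stochastically smaller than a standard exponential variable. Its moment generating function at $\theta\in(0,1)$ is thus at most $1/(1-\theta)$.

Take $\theta=b/(b+K+1)$, so that $(1-\theta)hb\le K+1$. Markov's inequality gives
\begin{align*}
\Pro_\infty(U_t+Z_t\ge b)&\le e^{-\theta hb}(1-\theta)^{-(K+1)}\\
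&\le e^{K+1-hb}\Big(\frac{b+K+1}{K+1}\Big)^{K+1}=:p.
\end{align*}
We have $\T>x$ whenever $W\ge0$ and $U_t+Z_t<b$ for all $t\le x$. By independence and a union bound,
\begin{equation}\label{eq:surv}
\Pro_\infty(\T>x)\ge\tfrac12(1-px),\qquad x\ge0.
\end{equation}
Integrating over $0\le x\le1/p$ yields $\Exp_\infty[\T]\ge1/(4p)$.
\end{proof}

The next theorem gives \eqref{eq:old} without its middle term. The constant depends only on $(\varepsilon,\Dm,\It)$, as the statement in \cite{zxz} requires. The intermediate estimates there also involve $m$.

\begin{theorem}[WADD of \algname]\label{thm:wadd}
For every $b>0$ and every affected set $A$,
\begin{equation}\label{eq:wadd}
\mathrm{WADD}^A(\T(b))\le\frac{b+\Dm/\varepsilon+\Dm+2}{\It}+2 .
\end{equation}
\end{theorem}

\begin{proof}
Fix $\tau$, and let $\Pro,\Exp$ denote $\Pro^A_\tau,\Exp^A_\tau$ conditioned on $\mathbf X_{(1:\tau)}$. The conditioning does not affect the noise or the later data. Put $B=b+W$. List the post-change LLRs of the affected streams one at a time,
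\[
Y_{m(t-1)+i}=\ell_{k_i}(X^{k_i}_{\tau+t}),\qquad t\ge1,\ 1\le i\le m,
\]
and let $L_n=Y_1+\dots+Y_n$, with $L_0=0$. The $Y_n$ are independent. By \eqref{eq:facts} they satisfy $|Y_n|\le\Dm$ and $\Exp[e^{-Y_n}]\le1$, and hence $\Exp[Y_n]\ge0$. By \eqref{eq:max}, $U_{\tau+t}\ge L_{mt}$.

\emph{Step 1: time above the threshold.} The event $\{\T\ge s,\ U_s\ge B\}$ is independent of $Z_s$, and together with $Z_s\ge0$ it forces $\T=s$. Therefore
\[
\Pro(\T\ge s)\le2\,\Pro(\T=s)+\Pro(U_s<B).
\]
Summing over $s>\tau$ gives
\begin{equation}\label{eq:count}
\Exp[(\T-\tau)^+]\le2+\sum_{t\ge1}\Pro(L_{mt}<B).
\end{equation}

\emph{Step 2: time below a level.} We claim that for every real $x$,
\begin{equation}\label{eq:occ}
\sum_{n\ge1}\Exp[Y_n]\,\Pro(L_{n-1}\le x)\le x^++\Dm+1.
\end{equation}
Let $M_n=e^{x+\Dm-L_n}$. Let $\psi(z)=z$ for $0<z\le1$ and $\psi(z)=1+\log z$ for $z\ge1$. This function is positive, increasing and concave, so Jensen's inequality gives $\Exp[\psi(M_n)\mid L_{n-1}]\le\psi(M_{n-1})$. On the event $L_{n-1}\le x$, both $M_{n-1}$ and $M_n$ are at least $1$, so there $\psi(M_n)=\psi(M_{n-1})-Y_n$. Using this identity on the event and Jensen's inequality off it, we get
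\[
\Exp[Y_n]\,\Pro(L_{n-1}\le x)\le\Exp[\psi(M_{n-1})]-\Exp[\psi(M_n)].
\]
The sum telescopes to at most $\psi(M_0)\le x^++\Dm+1$.

\emph{Step 3: combining the two.} Let $\xi$ be a standard exponential variable independent of everything else. For $m(t-1)<n\le mt$, apply Markov's inequality to $e^{B-L_{mt}}$ given $(L_{n-1},B)$:
\begin{align*}
\Pro(L_{mt}<B)&\le\Exp\big[\min\{1,e^{B-L_{n-1}}\}\big]\\
&=\Pro(L_{n-1}\le B+\xi).
\end{align*}
The means $\Exp[Y_n]$ over these $m$ indices add up to $\It$. Multiply by $\Exp[Y_n]$, sum over all $n$, and use \eqref{eq:occ} given $B+\xi$:
\[
\It\sum_{t\ge1}\Pro(L_{mt}<B)\le\Exp[(B+\xi)^+]+\Dm+1.
\]
Finally, $\Exp[(B+\xi)^+]\le b+\Exp[W^+]+1$ and $\Exp[W^+]=\Dm/\varepsilon$. Inserting this in \eqref{eq:count} gives the bound in \eqref{eq:wadd}, for every $\tau$ and every history.
\end{proof}

The tradeoff now follows. Given an ARL target $\gamma\ge1$, choose $b_\gamma>0$ so that the right side of \eqref{eq:arl} equals $\gamma$. As $\gamma\to\infty$ with the other parameters fixed, $hb_\gamma=\log\gamma+(K+1)\log\log\gamma+O(1)$. Thus $\T(b_\gamma)$ is $\varepsilon$-DP, has ARL at least $\gamma$, and satisfies
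\[
\mathrm{WADD}^A(\T(b_\gamma))\le\frac{\log\gamma+(K+1)\log\log\gamma}{h\,\It}+O(1).
\]
The leading term is that of \cite{zxz}. The remainder obtained from \eqref{eq:old} would be of order $\sqrt{\log\gamma}$.

The same proofs cover the truncated procedure of \cite[Remark~1]{zxz}.

\begin{remark}[Unbounded LLR]
Replace each $\ell_k$ by a bounded score $g_k$, such as a truncated LLR, with negative mean under $f_{0,k}$ and positive mean under $f_{1,k}$. Let $\Dm$ bound the oscillation of every $g_k$, and let $\It=\sum_{k\in A}\int g_kf_{1,k}$. Each $g_k$ takes both signs, so $|g_k|\le\Dm$. Differentiating at $\eta=0$ shows that some $\eta\in(0,1]$ satisfies
\[
\int e^{\eta g_k}f_{0,k}\le1,\qquad\int e^{-\eta g_k}f_{1,k}\le1\qquad\text{for all }k.
\]
Theorem~\ref{thm:dp} is unchanged. Ville's inequality now applies to $\eta S_t^k$, so Theorem~\ref{thm:arl} holds with $h=\min\{\varepsilon/(2\Dm),\eta\}$. Multiplying the scores, the noise and $b$ by $\eta$ does not change $\T$, and the proof of Theorem~\ref{thm:wadd} then gives \eqref{eq:wadd} with $2/\eta$ in place of the $2$ in the numerator.
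\end{remark}

\begin{remark}[The ARL under strong privacy]
If $\varepsilon<2\Dm$, the ARL is in fact infinite. In this case $h<1$ and $\Pro_\infty(Z_t\ge z)\le e^{-hz}$ for all real $z$. Since $\Exp_\infty[e^{hU_t}]\le(1-h)^{-K}$,
\[
\Pro_\infty(U_t+Z_t\ge b+w)\le e^{-h(b+w)}(1-h)^{-K}.
\]
The union bound gives $\Exp_\infty[\T\mid W]\ge\frac12(1-h)^Ke^{h(b+W)}$, and $e^{hW}$ has infinite mean. In this regime the survival bound \eqref{eq:surv} says more about false alarms than the ARL does. See \cite{ramdas} for the limits of ARL control in general.
\end{remark}

\section{Numerical Illustration}
\label{sec:num}

Since \eqref{eq:wadd} has no unspecified constant, it can be evaluated directly. We take the Laplace example of \cite{zxz}, in which $K=m=5$ streams of unit scale shift in mean from $0$ to $0.2$. Here $\Dm=0.4$ and $\It=5(e^{-0.2}-0.8)\approx0.0937$. Both delay bounds have the leading term $b/\It\approx10.68\,b$, and Table~\ref{tab:rem} lists what each adds to it. The entries are values of the formulas, not simulation results.

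\begin{table}[ht]
\centering
\caption{Terms added to $b/\It$ in the Laplace example (rounded)}
\label{tab:rem}
\begin{tabular}{ccc}
\hline
$\varepsilon$ & Bound \eqref{eq:old} & Bound \eqref{eq:wadd}\\
\hline
$0.2$ & $279\sqrt b+C$ & $49.0$\\
$0.4$ & $140\sqrt b+C$ & $38.3$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
\label{sec:concl}

We proved the privacy, run-length and delay guarantees of \algname{} from elementary inequalities. Counting the time below the threshold replaces the analysis of the noise at the alarm. It also shows that the delay exceeds $b/\It$ by at most a constant independent of $b$. The delay proof uses the Laplace law only through $\Pro(Z_t\ge0)\ge1/2$ and the value of $\Exp[W^+]$, so it applies equally to Gaussian or other symmetric integrable noise.

\end{document}
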